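# A screening approach to permutation-based association testing: upper and lower bounds for monotone two-group statistics

Claude

*Autonomous unpublished manuscript*

This report studies how many permutations are needed to decide whether a permutation p-value lies below a very small level $p_1$. The statistic compares two groups, is monotone, and is otherwise a black box. Let $n$ be the number of individuals, $m$ the size of the smaller group, and $L=\log(1/p_1)$. Suppose that $m\ge L^2$, that the indifference zone has fixed relative width, and that the error levels lie between a fixed power of $p_1$ and $1/4$. We prove that, as $p_1\to0$, the least worst-case expected number of permutations is $e^{\Theta(K)}$, where

$$K:=\min\Big\{L,\;L^{1/3}(\log m)^{2/3}\Big\}+\min\Big\{L^{1/2},\;(L\log n)^{1/3}\Big\}.$$

The starting point is the sequential test of Hecker, Ruczinski, Coull and Lange [1]. It draws permutations uniformly and records whether each permuted statistic reaches the observed one. As the error levels go to zero, no test based on this Bernoulli sequence is asymptotically faster. Even so, confirming a significant association takes at least of order $1/p_1$ permutations, and in genome-wide studies $p_1=5\cdot10^{-8}$.

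We keep the hypotheses, the binary observations and the error guarantees of [1], but allow the test to choose its permutations. For arbitrary statistics, order $1/p_1$ remains necessary. For monotone statistics, the cost falls to $p_1^{-o(1)}$ exactly when $m=p_1^{-o(1)}$, however large $n$ is. The upper bound comes from running the test of [1] on a screened set of permutations that does not depend on the statistic. The lower bound holds for every adaptive choice of permutations.

## Setting

Order the individuals by decreasing value of a quantitative variable, breaking ties arbitrarily. Each individual also has a binary label, such as carrier status for a quantitative trait, or case status for a genetic score. A permutation of the labels is an element of

$$\mathcal Z:=\{z\in\{0,1\}^n \mid S_n(z)=m\},\qquad S_t(z):=z_1+\dots+z_t .$$

Let $\mu$ be the uniform distribution on $\mathcal Z$. We assume $2\le m\le n/2$ and put $r:=m/n$. The case $m>n/2$ reduces to this one by exchanging the labels and reversing the order.

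Write $z\preceq z'$ if $S_t(z)\le S_t(z')$ for all $t$. This order on rank configurations was studied by Savage [2]. A statistic $T$ is *monotone* if $z\preceq z'$ implies $T(z)\le T(z')$. Examples are differences of means, medians or trimmed means, the Hodges–Lehmann estimator, the Wilcoxon and one-sided Kolmogorov–Smirnov statistics, and maxima and minima of these.

For monotone $T$, the set $A:=\{z\mid T(z)\ge T_{\rm obs}\}$ is an *up-set*: if $z\in A$ and $z\preceq z'$, then $z'\in A$. Every nonempty up-set arises in this way, from $T=1_A$. The p-value is $\theta=\mu(A)$, and the hypotheses are

$$H_1:\ \theta\le p_1\qquad\qquad H_2:\ \theta\ge p_2 .$$

Here $1/|\mathcal Z|\le p_1<p_2<1/2$, $L\ge1$ and $d:=p_2-p_1$. Note that $K\ge1$.

At step $i$, a test selects $z^{(i)}\in\mathcal Z$ and observes $x_i=1_A(z^{(i)})$. The selection may depend on earlier observations and on independent randomization. The test has no other access to $T$. It stops at an almost surely finite time $N$ with a decision $\delta\in\{1,2\}$.

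Fix $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<1$. Let $\mathcal K(\alpha_1,\alpha_2)$ be the class of tests such that, for every nonempty up-set $A$,

$$\mathbf P_A[\delta=2]\le\alpha_1\ \text{ if }\mu(A)\le p_1,\qquad \mathbf P_A[\delta=1]\le\alpha_2\ \text{ if }\mu(A)\ge p_2 .$$

The letters $c,C$ denote positive absolute constants, which may change from line to line.

## Screening framework: Objects and results

The optimality theorem of [1] builds on Pavlov [3] and Tartakovsky [4]. Like the procedure of Gandy [5] and the recent lower bounds in [6], it concerns a given stream of independent observations. Non-uniform permutations have been used to estimate small p-values by importance sampling [7], by partitioning [8] and, most recently, by multilevel splitting [9]. Bousquet [10] exploits monotonicity for rare events in Euclidean space. We know of no earlier determination of the worst-case cost for monotone permutation statistics.

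Define

$$u(z):=\mu\{z'\mid z'\succeq z\},\qquad q:=\frac{\lceil p_2|\mathcal Z|\rceil}{|\mathcal Z|}\le 2p_2,\qquad B:=\{z\mid u(z)\le q\},\qquad b:=\mu(B).$$

Thus $u(z)$ is the smallest p-value that a monotone statistic can assign to $z$. Its reciprocal is a sensitivity in the sense of Langberg and Schulman [11], and the use of $B$ is a truncated form of their sampling principle.

If an up-set $A$ has $\mu(A)\ge p_2$, we can delete minimal elements one at a time until an up-set of measure $q$ remains. This remainder lies in $B$. Hence

$$\mu(A)\ge p_2\quad\Longrightarrow\quad\mu(A\cap B)\ge q\ge p_2. \tag{0.1}$$

In particular, $b\ge q$.

The *screened test* draws $z^{(1)},z^{(2)},\dots$ independently and uniformly from $B$. It applies the rule of [1] to the intervals $D_1:=[0,p_1/b]$ and $D_2:=[p_2/b,1]$. Explicitly, let $p(\vartheta,x)=\vartheta^x(1-\vartheta)^{1-x}$ and

$$\pi_i:=\prod_{k=1}^i p\Big(\frac{x_1+\dots+x_{k-1}+1/2}{k},\,x_k\Big),\qquad \tau_j:=\min\Big\{i\ \Big|\ \pi_i\ge\alpha_j^{-1}\sup_{\vartheta\in D_j}\prod_{k=1}^ip(\vartheta,x_k)\Big\}.$$

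Set $(N,\delta)=(\tau_1,2)$ if $\tau_1\le\tau_2$, and $(N,\delta)=(\tau_2,1)$ otherwise.

**Theorem.** *There are absolute constants $c,C,L_0>0$ with the following properties.*

*1.) The screened test belongs to $\mathcal K(\alpha_1,\alpha_2)$.*

*2.) We have $b\le p_2e^{CK}$. With $\alpha_*:=\min(\alpha_1,\alpha_2)$, the screened test always satisfies*

$$N\le e^{CK}\Big(\frac{p_2}{d}\Big)^2\log\frac{2p_2}{d\,\alpha_*}.$$

*3.) If $L\ge L_0$, $m\ge L^2$ and $p_2\le p_1e^{cK}$, there is a nonempty up-set $A_0$ with $\mu(A_0)\le p_1$ such that every $(N',\delta')\in\mathcal K(\alpha_1,\alpha_2)$ satisfies*

$$\mathbf E_{A_0}[N']\ge(1-\alpha_1-\alpha_2)\,e^{cK}.$$

*4.) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, if $L\ge C_\varepsilon$, $\log m\ge C_\varepsilon L$ and $p_2\le2p_1$, the conclusion of 3.) holds with $p_1^{-(1-\varepsilon)}$ in place of $e^{cK}$.*

**Remark 1.** Parts 1.) to 3.) give the rate $e^{\Theta(K)}$ stated at the beginning, since $\log L=O(K)$. If $n$ is polynomial in $m$, then $K$ has the order of its first term. The second term matters only for very rare labels. Part 4.) shows that the exponent of the rate $1/p_1$ in [1] cannot be improved when $\log m/L\to\infty$.

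**Remark 2.** The saving is not offset by the cost of generating the permutations. The proof of 2.) gives an exact uniform sampler for $B$ that uses an expected $n^{O(1)}e^{CK}$ real arithmetic operations and no evaluation of $T$. The constants are not optimized, and we make no claim about the gain at $p_1=5\cdot10^{-8}$.

## Proof of the Theorem

The main task is to estimate the size of $B$. We compare $\log(1/u(z))$ with the likelihood ratio statistic $G$ of order-restricted inference [12], and control the tail of $G$ through the cycle representation of concave majorants [13]. The lower bound cuts corners off a concave polygon, a device familiar from the entropy of convex functions [14].

Let $\rho(x,y)$ be the Kullback–Leibler divergence between Bernoulli distributions. We use the standard inequalities

$$(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2\le\rho(x,y)\le\frac{(x-y)^2}{y(1-y)},\qquad \rho(x,y)\ge x\Big(\log\frac xy-1\Big), \tag{0.2}$$

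as well as $\rho(x,y)\le x\log(x/y)$ for $x\ge y$. For $x,y\in(0,1)$, Taylor's theorem gives $\zeta,\zeta'$ between $x$ and $y$ with

$$\rho(x,y)=\frac{(x-y)^2}{2\zeta(1-\zeta)}=\frac{\zeta'(1-\zeta')}2(\operatorname{logit}x-\operatorname{logit}y)^2. \tag{0.3}$$

Let $\mathbf Q$ be the law of independent Bernoulli($r$) labels. Write $\mathbf Q[S_l=k]=c_{l,k}e^{-l\rho(k/l,r)}$. Then $c_{l,0}=c_{l,l}=1$, and by [15, Ch. 10, Lemma 7],

$$\sqrt{\frac{l}{8k(l-k)}}\le c_{l,k}\le\sqrt{\frac{l}{2\pi k(l-k)}}\qquad(0<k<l). \tag{0.4}$$

A *profile* is a nonincreasing sequence $a=(a_1,\dots,a_\nu)$ in $[0,1]$. We associate with it the product Bernoulli law $\mathbf Q_a$ and

$$F_t:=a_1+\dots+a_t,\qquad G(a):=\sum_{t=1}^\nu\rho(a_t,r),\qquad\lambda_t:=\operatorname{logit}a_t-\operatorname{logit}r .$$

If all $a_t$ lie in $(0,1)$, summation by parts gives

$$\log\frac{\mathbf Q_a(z)}{\mathbf Q(z)}=G(a)+\sum_{t<\nu}(\lambda_t-\lambda_{t+1})(S_t-F_t)+\lambda_\nu(S_\nu-F_\nu). \tag{0.5}$$

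The profile of a binary word $z$ consists of the increments of the least concave majorant of $t\mapsto S_t(z)$. We write $G(z)$ for the value of $G$ at this profile.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\nu\le n/8$, and let $y\in\{0,1\}^\nu$ contain $j$ ones. Then*

$$\frac{\mu\{z\mid(z_1,\dots,z_\nu)=y\}}{\mathbf Q(y)}\le C_0 .$$

*If $j<m$, this ratio is at least $\frac12\exp(-4(j-r\nu)^2/m)$.*

*Proof.* The ratio equals $\mathbf Q[S_{n-\nu}=m-j]/\mathbf Q[S_n=m]$. By (0.4), the denominator lies between $(8m)^{-1/2}$ and $(\pi m)^{-1/2}$.

For $m\ge8$, a mode of $S_{n-\nu}$ has distance at least $m/2$ from both $0$ and $n-\nu$. So the numerator is at most $C/\sqrt m$, which also holds trivially for $m<8$. For $j<m$, (0.2) and (0.4) bound the numerator below by

$$(8m)^{-1/2}\exp\Big(-\frac{(j-r\nu)^2}{(n-\nu)r(1-r)}\Big).\qquad\square$$

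**Lemma 2.** *For $0<\epsilon\le1$,*

$$\log\mathbf E_\mu\big[e^{(1-\epsilon)G}\big]\le C\Big(\frac{\log m}{\sqrt\epsilon}+\min\Big\{\sqrt{\frac{\log n}{\epsilon}},\ \frac1\epsilon\Big\}\Big).$$

*Proof.* Since $\mu\le\sqrt{8m}\,\mathbf Q$, it suffices to bound $f_n:=\mathbf E_{\mathbf Q}[e^{(1-\epsilon)G}]$.

We use [13, Theorem 1], which extends results of Sparre Andersen and Spitzer and allows ties. Cut an exchangeable sequence into blocks whose lengths are the cycle lengths of an independent uniform permutation. Arrange the blocks by nonincreasing mean, and rotate each so that its partial sums stay weakly below its chord, resolving ties uniformly. The theorem states that the new sequence has the original law.

The concave majorant of the new sequence consists of the chords. Hence $f_n$ is the expected product, over the cycles, of the factors

$$M_l:=\sum_{k=0}^lc_{l,k}\,e^{-\epsilon l\rho(k/l,r)},$$

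where $l$ is the cycle length. Define $f_j$ in the same way for words of length $j\le n$, with $f_0=1$. By the cycle index formula, $f_j$ is the coefficient of $x^j$ in $\exp(\sum_{l\le n}M_lx^l/l)$, and $nf_n=\sum_lM_lf_{n-l}$. Therefore

$$f_n\le\frac{\max_lM_l}{n}\exp\Big(\sum_{l\le n}\frac{M_l}l\Big)\le e\,\max_lM_l\cdot\exp\Big(\sum_{l\le n}\frac{M_l-1}l\Big). \tag{0.6}$$

By (0.4), $c_{l,k}\le(k+1)^{-1/2}+(l-k+1)^{-1/2}$. Together with (0.2), this gives

$$M_l\le2\sup_{x\ge0}\sum_{k\ge0}(k+1)^{-1/2}e^{-\epsilon(\sqrt k-x)^2}\le\frac C{\sqrt\epsilon}.$$

The last step holds because the weights $(k+1)^{-1/2}$ with a given value of $\lfloor\sqrt k\rfloor$ sum to at most 3. Thus the indices $l>e^{-2}/r$ contribute at most $C\epsilon^{-1/2}\log m$ to the last sum in (0.6).

For the other indices, put $x=\log(1/(lr))\in[2,\log n]$. By (0.2), $l\rho(k/l,r)\ge kx/2$. The rearrangement inequality yields

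$$M_l-1\le2\sum_{k\ge1}k^{-1/2}e^{-\epsilon kx/2}\le\frac{Ce^{-\epsilon x/4}}{\sqrt{\epsilon x}} .$$

The indices with a given value of $\lfloor x\rfloor$ satisfy $\sum1/l\le2$. So their total contribution is at most

$$C\sum_{2\le j\le\log n}\frac{e^{-\epsilon j/4}}{\sqrt{\epsilon j}}\le C\min\Big\{\sqrt{\frac{\log n}\epsilon},\ \frac1\epsilon\Big\}.\qquad\square$$

The next lemma is a small-deviation estimate of a classical type, proved by the usual division into blocks.

**Lemma 3.** *There is an absolute constant $W\ge2$ with the following property. Let $\xi_1,\dots,\xi_\nu$ be independent and centered, with $|\xi_t|\le1$, variances $v_t$ and partial sums $X_t$. Let $w_0,\dots,w_\nu\ge W$ satisfy $|w_t^2-w_{t-1}^2|\le v_t/4$. Then*

$$\mathbf P\big[0\le w_0+X_t\le2w_t\text{ for all }t\big]\ge\exp\Big(-C-C\sum_t\frac{v_t}{w_t^2}\Big).$$

*Proof.* Put $Y_t=w_0+X_t-w_t$. A block that starts at time $s$, with $w=w_s$, ends when

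$$V_t:=(v_{s+1}+\dots+v_t)/w^2$$

first reaches 1. The last block may be incomplete. Within a block we have $V_t\le5/4$, and hence $|w_t-w|\le0.18w$. Each complete block contributes at least $1/2$ to $\sum v_t/w_t^2$, so there are at most $1+2\sum v_t/w_t^2$ blocks.

Suppose that $|Y_s|\le w/2$, as is true for $s=0$. Consider the event that, throughout the block,

$$|X_t-X_s+Y_s\min(V_t,1)|<w/10 .$$

On this event, $|Y_t|\le0.78w\le w_t$ throughout the block. At the end of a complete block, $|Y_t|\le0.28w\le w_t/2$. It therefore suffices to bound the conditional probability of the event below by an absolute constant.

Append independent centered variables, bounded by 1, until the variance of the block is $2w^2$. By the invariance principle for Lindeberg triangular arrays [16], the polygon through the points $(V_t,(X_t-X_s)/w)$ converges in law to Brownian motion on $[0,2]$ along any sequence of such blocks with $w\to\infty$.

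Brownian motion stays at distance less than $1/10$ from $V\mapsto-y\min(V,1)$ with probability at least some $2c>0$, uniformly in $|y|\le1/2$. By compactness in $y$ and the portmanteau theorem, the conditional probability is at least $c$ once $W$ is large enough. □

**Lemma 4.** *Let $a$ be a profile of length $\nu$ with entries in $(0,1)$. Let $\kappa,\Lambda\ge1$ satisfy*

$$\max_t|\lambda_t|\le\Lambda,\qquad\log(1+r\nu)\le\Lambda,\qquad\min\{G(a),F_\nu\}\le\kappa^3\Lambda .$$

*Then*

$$\mathbf Q\big[S_t\ge F_t-W\kappa\text{ for all }t\le\nu,\ \ S_\nu\le F_\nu+W\kappa\big]\ge e^{-G(a)-C\kappa\Lambda}.$$

*Proof.* Let $v_t=a_t(1-a_t)$. We construct widths that are admissible in Lemma 3 and satisfy $w_0=w_\nu=W\kappa$ and

$$\sum_t\frac{v_t}{w_t^2}\le25\kappa\Lambda,\qquad\sum_t|\lambda_t|\,|w_t-w_{t-1}|\le2\kappa\Lambda. \tag{0.7}$$

If $F_\nu\le\kappa^3\Lambda$, the constant width $W\kappa$ works. Otherwise $G(a)\le\kappa^3\Lambda$, and we set

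$$g_t=\min(v_t,r),\qquad\sigma_t=\min\Big(\sum_{i\le t}g_i,\sum_{i>t}g_i\Big),\qquad w_t^2=W^2\kappa^2+\frac{\sigma_t}{4\kappa}.$$

These widths are admissible because $|\sigma_t-\sigma_{t-1}|\le g_t\le v_t$. Comparison with an integral from each end gives $\sum g_t/(1+\sigma_t)\le3\log(1+r\nu)$. Hence $\sum g_t/w_t^2\le12\kappa\Lambda$.

By (0.2), $v_t\le a_t\le2r+2\rho(a_t,r)$, and so $v_t\le2g_t+2\rho(a_t,r)$. This proves the first inequality in (0.7).

Between $a_t$ and $r$ we have $\zeta(1-\zeta)\ge g_t/2$. Thus (0.3) gives $g_t\lambda_t^2\le4\rho(a_t,r)$. Also $|w_t-w_{t-1}|\le g_t/(4\kappa w_t)$. By Cauchy–Schwarz, the second sum in (0.7) is at most

$$\frac1{4\kappa}\,(4\kappa^3\Lambda)^{1/2}(12\kappa\Lambda)^{1/2}\le2\kappa\Lambda .$$

Now apply Lemma 3 under $\mathbf Q_a$ to $X_t=S_t-F_t$. Its event has probability at least $e^{-C\kappa\Lambda}$ and is contained in the event of the present lemma. On it, $X_t\le w_0+2(w_t-w_0)$ and $|X_\nu|\le w_0$. Since $\lambda$ is nonincreasing, (0.5) and summation by parts give

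$$\log\frac{\mathbf Q_a}{\mathbf Q}\le G(a)+3\Lambda w_0+2\sum_t\lambda_t(w_t-w_{t-1})\le G(a)+C\kappa\Lambda .$$

A change of measure completes the proof. □

**Lemma 5.** *Suppose $\log m\le L$. Every $z\in\mathcal Z$ with $G(z)\le L$ satisfies $u(z)\ge e^{-G(z)-CK}$.*

*Proof.* For a word $y$, let $U(y)$ count the words of the same length and the same number of ones whose partial sums are all at least those of $y$. Put

$$\operatorname{loss}(y):=-\log\big(U(y)\mathbf Q(y)\big)-G(y).$$

If a word is cut at vertices of its concave majorant, then $G$ is additive, $\mathbf Q$ is multiplicative and $U$ is supermultiplicative. The loss is therefore subadditive. Since $\mathbf Q(z)\le1/|\mathcal Z|$, it suffices to show $\operatorname{loss}(z)\le CK$. Edges of slope 0 or 1 have loss zero. We give two bounds for the remaining pieces of $z$.

*A single edge.* Let the piece $y$ have length $l$ and $j$ ones, where $0<j<l$. It lies below its chord, so its $i$-th one is preceded by at least $i(l-j)/j$ zeros.

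In a uniform word with $j$ ones, the lengths of the $j+1$ possibly empty runs of zeros are exchangeable. Some cyclic shift of these lengths has $i$-th partial sum at most $i(l-j)/(j+1)$ for all $i$. Hence $U(y)\ge\binom lj/(j+1)$, and (0.4) gives

$$\operatorname{loss}(y)\le\log\big((j+1)\sqrt{8j}\big)\le2j. \tag{0.8}$$

*Consecutive edges.* Let the piece $y$ have length $\nu$, $j$ ones and a profile $a$ with $|\lambda_t|\le\Lambda$, where $\Lambda\ge\log(8m)$. We claim that

$$\operatorname{loss}(y)\le C\Big(\Lambda+\Lambda^{2/3}\min\{G(y),j\}^{1/3}\Big). \tag{0.9}$$

Let $\kappa\ge1$ be minimal with $\min\{G(y),j\}\le\kappa^3\Lambda$, and put $k=\min(j,\lceil W\kappa\rceil)$. Let $y^{(i)}$ be $y$ with its first $i$ ones replaced by zeros. Let $t_1$ be the position of the first one of $y$.

Take a word counted by $U(y^{(1)})$. Change to one either its first zero or any zero in a position at most $t_1$. The result is counted by $U(y)$. There are at least $\max(1,t_1-j+1)\ge t_1/j$ choices, and each result arises at most $j$ times. Iterating gives

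$$U(y)\ge U(y^{(k)})\,(t_1/j^2)^k .$$

Every word in the event of Lemma 4 is obtained from a word counted by $U(y^{(k)})$ by adding $i\le2\lceil W\kappa\rceil$ ones, as one sees by keeping only its first $j-k$ ones. Its probability is $\mathbf Q(y)\chi^{i-k}$, where $\chi=r/(1-r)$. There are at most $\nu^i$ placements of the added ones, and $\nu\chi\le2m$. Therefore

$$e^{-G(y)-C\kappa\Lambda}\le U(y)\mathbf Q(y)\Big(\frac{j^2}{t_1\chi}\Big)^k(1+2m)^{2\lceil W\kappa\rceil}.$$

Finally, $t_1\ge1/a_1$ gives $t_1\chi\ge e^{-\lambda_1}\ge e^{-\Lambda}$. This proves (0.9).

*Summation.* Put $H=\log(8m)$. A slope $a_t\in(0,1)$ of $z$ satisfies $a_t\ge1/n$ and $1-a_t\ge1/(m+1)$. Hence $x=\log(a_t/r)$ lies in $[-\log m,\log n]$, and $|\lambda_t-x|\le H$.

The edges with $x\le H$ form one piece. By (0.9) with $\Lambda=2H$, its loss is at most $CL^{1/3}(\log m)^{2/3}$.

For $R=H,2H,4H,\dots$, consider the piece with $R<x\le2R$. It is empty unless $R<\log n$. By (0.2), it contains at most $2L/R$ ones. If $R\le\sqrt L$, then (0.9) with $\Lambda=3R$ bounds its loss by $C(LR)^{1/3}$. If $R>\sqrt L$, then (0.8) bounds its loss by $4L/R$. These two geometric series sum to at most $C\min\{\sqrt L,(L\log n)^{1/3}\}$. □

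**Lemma 6.** *Let $A_0$ and $(U_s)_{s\in\mathcal S}$ be up-sets, where $\mathcal S$ is finite and nonempty, with $\mu(A_0)\le p_1$ and $\mu(U_s)\ge p_2$. Suppose that every $z\notin A_0$ lies in $U_s$ for at most a fraction $\varphi\in(0,1)$ of the indices. Then $A_0$ is nonempty, and every test in $\mathcal K(\alpha_1,\alpha_2)$ satisfies*

$$\mathbf E_{A_0}[N']\ge(1-\alpha_1-\alpha_2)/\varphi .$$

*Proof.* The greatest element of $\mathcal Z$ lies in every $U_s$, and hence in $A_0$.

Run the test on $A_0$ and on $A_0\cup U_s$ with the same randomization. The runs agree until a point of $U_s\setminus A_0$ is selected. Their decisions differ with probability at least $1-\alpha_1-\alpha_2$. So the run on $A_0$ selects such a point with at least this probability. Averaging over $s$ gives $1-\alpha_1-\alpha_2\le\varphi\,\mathbf E_{A_0}[N']$. □

This is a standard query argument. If arbitrary statistics are allowed, the same coupling with $\lfloor1/q\rfloor$ disjoint sets of measure $q$ gives the lower bound of order $1/p_1$ mentioned at the beginning.

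**Proof of the Theorem.**

**2.)** If $K\ge L$, then $b\le1\le p_2e^K$. Suppose $K<L$, which implies $\log m<L$. Put $\epsilon=K/L$. The definition of $K$ and Lemma 2 give

$$\mathbf E_\mu[e^{(1-\epsilon)G}]\le e^{CK}.$$

Every $z\in B$ satisfies

$$G(z)\ge G_0:=\log(1/q)-CK .$$

This follows from Lemma 5 if $G(z)\le L$, and from $q\ge p_1$ otherwise. Since $\epsilon G_0\le\epsilon L=K$, Markov's inequality gives

$$b\le e^{-(1-\epsilon)G_0+CK}\le p_2e^{CK}.$$

To bound $N$, let $\bar x$ be the mean of $x_1,\dots,x_i$. The Krichevsky–Trofimov bound [17] states that $\pi_i$ is at least $1/(2\sqrt i)$ times the maximal Bernoulli likelihood. By (0.2), for at least one $j\in\{1,2\}$,

$$\inf_{\vartheta\in D_j}\rho(\bar x,\vartheta)\ge\frac{(\sqrt{p_2}-\sqrt{p_1})^2}{4b}\ge\frac{d^2}{16p_2b}=:\rho_* .$$

The test has therefore stopped by time $i$ if $e^{i\rho_*}\ge2\sqrt i/\alpha_*$. So $N\le C\rho_*^{-1}\log(1/(\rho_*\alpha_*))$. The claim follows from $16\le\rho_*^{-1}\le16(p_2/d)^2e^{CK}$.

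For the sampler of Remark 2, note that $u(z)$ is a normalized lattice path count, computable with $O(nm)$ operations. If $K\ge L$, use rejection from $\mu$.

Otherwise, propose $z$ with probability proportional to $e^{(1-\epsilon)G(z)}$. The total weight of the words with a given concave majorant is a product over its edges. An edge of length $l$ and slope $a$ contributes $e^{(1-\epsilon)l\rho(a,r)}$ times the number of paths that join its ends and stay weakly below it. Dynamic programming over the last vertex and the last slope therefore samples the majorant in polynomial time. The paths below its edges are then sampled uniformly.

Accept $z$ with probability $1_B(z)e^{-(1-\epsilon)(G(z)-G_0)}$. Accepted points are uniform on $B$. The acceptance rate is $be^{(1-\epsilon)G_0}/\mathbf E_\mu[e^{(1-\epsilon)G}]\ge e^{-CK}$.

**1.)** The observations are independent Bernoulli variables with parameter $\vartheta=\mu(A\cap B)/b$. Under $H_1$ we have $\vartheta\in D_1$. Under $H_2$, (0.1) gives $\vartheta\in D_2$.

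As in [1, 3], $\pi_i/\prod_{k\le i}p(\vartheta,x_k)$ is a nonnegative supermartingale starting at 1. This remains true for $\vartheta\in\{0,1\}$. The maximal inequality gives $\mathbf P_A[\tau_j<\infty]\le\alpha_j$ under $H_j$. The test stops by 2.), so it belongs to $\mathcal K(\alpha_1,\alpha_2)$.

**3.)** We construct a profile with many corners. Cutting enough corners makes the set of paths above the profile large. If two sets of cut corners have a small overlap, however, a path above both profiles is forced into a fixed rare set $A_0$.

*Parameters.* Let $\Gamma=2^{128}$. Let $\eta>0$ be a small absolute constant, chosen below, and let $L_0$ be large in terms of $\eta$. The constants $C$ do not depend on $\eta$. We use two designs:

$$\text{(A)}\quad I=\Big\lfloor\min\Big\{\frac{\log m}9,\ \eta^3L\Big\}\Big\rfloor,\qquad\kappa=(L/I)^{1/3};$$

$$\text{(B)}\quad I=\Big\lfloor\min\Big\{\frac{\log n}4,\ \eta^{3/2}\sqrt L\Big\}\Big\rfloor,\qquad\kappa=(L/I^2)^{1/3}.$$

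Design (B) is available only if $n\ge m^2$. For fixed $\eta$, the product $\kappa I$ has the order of the first term of $K$ in (A), and of the second term in (B). If $n<m^2$, the first term dominates. We can therefore select a design with $\kappa I\ge c_\eta K$, where $c_\eta>0$ depends only on $\eta$. In both designs,

$$\kappa\ge1/\eta,\qquad L^{1/3}\le\kappa I\le\kappa^3I\le L,\qquad\log L\le5I .$$

Set

$$k=\Gamma\lceil\eta\kappa\rceil,\qquad J=kI,\qquad h=J/\Gamma,\qquad\gamma=\frac{\kappa^3}{48k^3}.$$

Since $k\le2\Gamma\eta\kappa$, we have $\gamma\ge1$ for small $\eta$. Moreover,

$$h\ge\eta\kappa I,\qquad\frac{\kappa I}{192\,\Gamma^3\eta^2}\le\gamma h\le L. \tag{0.10}$$

*The profile.* Define slopes $\beta_0>\dots>\beta_J=r$, with differences $\Delta_j=\beta_{j-1}-\beta_j$, by

$$\text{(A)}\quad\Delta_j=\frac{r2^{-i}}{2k}\ \text{ for }(i-1)k<j\le ik,\ 1\le i\le I;\qquad\qquad\text{(B)}\quad\beta_{j-1}=e^{1/k}\beta_j .$$

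In both designs, $\beta_0\le3/4$ and $\Delta_j\le\beta_j$. Put $l_j=\lceil\gamma\beta_j/\Delta_j^2\rceil$. Then

$$\gamma\le\frac{l_j\Delta_j^2}{\beta_j}\le2\gamma,\qquad\frac{\beta_j}4\le\zeta(1-\zeta)\le2\beta_j\quad\text{for }\zeta\in[\beta_j,\beta_{j-1}]. \tag{0.11}$$

*Corner* $j$ consists of $l_j$ entries $\beta_{j-1}$ followed by $l_j$ entries $\beta_j$. Concatenate corners $1,\dots,J$. Their total contribution to $G$ is at most $L$, for the following reasons.

- In (A), a corner in group $i$ has $l_j\le12\gamma k^24^i/r$. Its entries are within $r2^{-i}$ of $r$, so each contributes at most $2r4^{-i}$. The total is at most $48\gamma k^3I=L$. The total length is at most $L4^I/r$.
- In (B), $\Delta_j\ge\beta_j/k$ gives $l_j\beta_j\le2\gamma k^2$. So all entries together sum to at most $6\gamma k^3I\le L/I$. An entry $\beta$ contributes at most $\beta\log(\beta/r)\le\beta I$.

Here $\lambda_1=\operatorname{logit}\beta_0-\operatorname{logit}r\le2I$. Prepend entries $\beta_0$ until $G$ first reaches

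$$G_*:=L+\gamma h/16+W\kappa\lambda_1+\log C_0 .$$

Call the resulting profile $a$, and its length $\nu$. Each added entry contributes at most $I$, so $G_*\le G(a)\le G_*+I\le CL$.

By (0.2), each added entry contributes at least $r/100$ in (A), and at least $\beta_0(I-1)$ in (B). Consequently $r\nu\le CL4^I\le CLm^{1/6}$ in (A), and $r\nu\le F_\nu\le CL/I$ in (B). In both designs we obtain

$$\log(1+r\nu)\le CI,\qquad\min\{G(a),F_\nu\}\le C\kappa^3I,\qquad r\nu\le F_\nu\le Cm^{2/3}, \tag{0.12}$$

$$(F_\nu-r\nu+W\kappa)^2/m\le CL^2m^{-5/6}\le CL^{1/3}\le C\kappa I. \tag{0.13}$$

For (0.13) in design (A), use $(F_\nu-r\nu)^2\le\nu\sum_t(a_t-r)^2\le3r\nu\,G(a)$, which follows from (0.3). For large $L$, (0.12) also gives $\nu\le n/8$ and $F_\nu+W\kappa<m$. So Lemma 1 applies.

*The rare set.* Let $t_j$ be the midpoint of corner $j$, and let $\omega_j=\operatorname{logit}\beta_{j-1}-\operatorname{logit}\beta_j>0$. Then $\sum_j\omega_j=\lambda_1$. Since $\lambda_\nu=0$, (0.5) reads

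$$\Psi(z):=\log\frac{\mathbf Q_a}{\mathbf Q}(z_1,\dots,z_\nu)=G(a)+\sum_j\omega_j\big(S_{t_j}(z)-F_{t_j}\big).$$

Thus $A_0:=\{z\in\mathcal Z\mid\Psi(z)\ge L+\log C_0\}$ is an up-set. Lemma 1 and Markov's inequality give $\mu(A_0)\le p_1$.

*The alternatives.* Divide the corners into $h$ groups of size $\Gamma$, and consider the sets $s$ that contain one corner from each group. A given such set shares more than $h/64$ corners with at most $2^h\Gamma^{h-h/64}=2^{-h}\Gamma^h$ of them. Greedy selection gives a family $\mathcal S$ with $|\mathcal S|\ge2^h$ and $|s\cap s'|\le h/64$ for distinct members.

For $s\in\mathcal S$, form the profile $a^s$ by replacing the entries of each corner in $s$ by their average. Its partial sums $F^s$ agree with $F$ outside the interiors of these corners. At $t_j$ with $j\in s$, they are lower by $l_j\Delta_j/2$.

The second derivative of $\rho(\cdot,r)$ at $\zeta$ is $1/(\zeta(1-\zeta))$. By (0.11), averaging corner $j$ therefore lowers $G$ by at least $l_j(\Delta_j/2)^2/(2\beta_j)\ge\gamma/8$. Likewise $\omega_j\le4\Delta_j/\beta_j$. Hence

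$$G(a^s)\le G(a)-\gamma h/8,\qquad\omega_j\,l_j\Delta_j/2\le4\gamma. \tag{0.14}$$

Define the up-sets

$$U_s:=\{z\in\mathcal Z\mid S_t(z)\ge F^s_t-W\kappa\text{ for all }t\le\nu\}.$$

Let $z\in U_s\cap U_{s'}$ with $s\ne s'$. Then $S_{t_j}(z)\ge F_{t_j}-W\kappa$ for every $j\notin s\cap s'$. By (0.14),

$$\Psi(z)\ge G(a)-W\kappa\lambda_1-4\gamma\,|s\cap s'|\ge L+\log C_0 .$$

So the sets $U_s\setminus A_0$ are pairwise disjoint.

By (0.12), Lemma 4 applies to $a^s$ with $\Lambda=CI$. On its event, $|S_\nu-F_\nu|\le W\kappa$. Lemma 1 and (0.13) then give

$$\mu(U_s)\ge e^{-G(a^s)-C\kappa I}\ge p_1\exp(\gamma h/16-C_1\kappa I),$$

where $C_1$ does not depend on $\eta$. By (0.10), we can fix $\eta$ so small that $\gamma h/16\ge(C_1+1)\kappa I$. For small enough $c$, this gives $\mu(U_s)\ge p_1e^{cK}\ge p_2$ and $2^h\ge e^{cK}$. Lemma 6 with $\varphi=2^{-h}$ proves 3.).

**4.)** Choose a new $\eta\in(0,1/4)$ with

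$$\frac{\log(1/2+\eta)}{\log(1/2-\eta)}>1-\varepsilon .$$

Let $R\ge2$ be an integer, large in terms of $\eta$. Put $I=\lceil16L/\eta^2\rceil$ and $t_i=R^{2i}\lceil1/r\rceil$ for $1\le i\le I$. For large $C_\varepsilon$, the length $\nu=t_I$ satisfies $r\nu\le\sqrt m\le m/8$. Define

$$Y_0=0,\qquad Y_i=\frac{S_{t_i}-rt_i}{\sqrt{rt_i}},\qquad\zeta_i=Y_i-Y_{i-1}/R .$$

Under $\mathbf Q$, the $\zeta_i$ are independent. Each $Y_i$ and $\zeta_i$ with $i\ge1$ has variance in $[1/4,1]$ and is a sum of independent centered terms bounded by $1/R$. By the Berry–Esseen theorem, for large $R$,

$$\mathbf Q[Y_i\ge0]\ge\tfrac12-\eta,\qquad\mathbf Q[\zeta_i\ge-R^{-1/2}]\le\tfrac12+\tfrac\eta4 .$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ also gives $\mathbf E_{\mathbf Q}[e^{\zeta_i^+}]\le1+e\le e^2$.

If $Y_i\ge0$ and $\zeta_i<-R^{-1/2}$, then $Y_{i-1}>R^{1/2}$. Since $\sum Y_i^+\le2\sum\zeta_i^+$, it follows that

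$$X:=\#\{1\le i\le I\mid Y_i\ge0\}\le\#\{i\mid\zeta_i\ge-R^{-1/2}\}+2R^{-1/2}\sum_i\zeta_i^+ .$$

By Hoeffding's inequality, the first term exceeds $(1+\eta)I/2$ with probability at most $e^{-\eta^2I/8}$. By Markov's inequality, $\sum\zeta_i^+>3I$ has probability at most $e^{-I}$. Take $R$ with $6R^{-1/2}\le\eta/2$. By Lemma 1, the up-set $A_0:=\{X>(\frac12+\eta)I\}$ then has measure at most $2C_0e^{-2L}\le p_1$.

Let $h$ be the largest integer with $(\frac12-\eta)^h\ge1000p_1$. For $s\in\{1,\dots,I\}^h$, put

$$U_s:=\{Y_{s_1}\ge0,\dots,Y_{s_h}\ge0\}.$$

Increasing events are positively correlated under product measures [18], so $\mathbf Q(U_s)\ge1000p_1$. Chebyshev's inequality gives

$$\mathbf Q\big[|S_\nu-r\nu|>\sqrt m\big]\le m^{-1/2}\le p_1.$$

Lemma 1 now yields $\mu(U_s)\ge\frac12e^{-4}\cdot999p_1\ge p_2$.

A point outside $A_0$ lies in $U_s$ for at most a fraction $\varphi=(\frac12+\eta)^h$ of the indices. By the choice of $\eta$, we have $\varphi\le p_1^{1-\varepsilon}$ for large $L$. Lemma 6 completes the proof. □

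## References

[1] J. Hecker, I. Ruczinski, B. Coull, C. Lange. An almost nearly optimal sequential testing approach to permutation-based association testing. *Technical report.*

[2] I.R. Savage (1956). Contributions to the theory of rank order statistics: the two-sample case. *Ann. Math. Statist., 27, 590–615.*

[3] I.V. Pavlov (1990). A sequential procedure for testing composite hypotheses with application to the Kiefer–Weiss problem. *Theory Probab. Appl., 35, 280–292.*

[4] A.G. Tartakovsky (2014). Nearly optimal sequential tests of composite hypotheses revisited. *Proc. Steklov Inst. Math., 287, 268–288.*

[5] A. Gandy (2009). Sequential implementation of Monte Carlo tests with uniformly bounded resampling risk. *J. Amer. Statist. Assoc., 104, 1504–1511.*

[6] S. Agrawal, A. Ram, A. Ramdas (2026). On stopping times of power-one sequential tests: tight lower and upper bounds. *arXiv:2504.19952.*

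[7] C.R. Mehta, N.R. Patel, P. Senchaudhuri (1988). Importance sampling for estimating exact probabilities in permutational inference. *J. Amer. Statist. Assoc., 83, 999–1005.*

[8] B.D. Segal, T. Braun, M.R. Elliott, H. Jiang (2018). Fast approximation of small p-values in permutation tests by partitioning the permutations. *Biometrics, 74, 196–206.*

[9] N. Golikov, V. Sukhov, G. Korotkevich, A. Sergushichev (2026). Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test p-values. *arXiv:2607.12853.*

[10] N. Bousquet (2012). Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. *Ann. Fac. Sci. Toulouse Math., 21, 557–591.*

[11] M. Langberg, L.J. Schulman (2010). Universal ε-approximators for integrals. *Proc. SODA, 598–607.*

[12] T. Robertson, F.T. Wright, R.L. Dykstra (1988). *Order Restricted Statistical Inference.* Wiley.

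[13] J. Abramson, J. Pitman (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput., 20, 651–682; arXiv:1011.3262.*

[14] E.M. Bronshtein (1976). ε-entropy of convex sets and functions. *Siberian Math. J., 17, 393–398.*

[15] F.J. MacWilliams, N.J.A. Sloane (1977). *The Theory of Error-Correcting Codes.* North-Holland.

[16] Yu.V. Prokhorov (1956). Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl., 1, 157–214.*

[17] F.M.J. Willems, Y.M. Shtarkov, T.J. Tjalkens (1995). The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory, 41, 653–664.*

[18] T.E. Harris (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc., 56, 13–20.*
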